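\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Normalization effects on shallow neural networks\\ beyond the mean-field scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
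\maketitle

\begin{abstract}
A shallow network with $N$ hidden units and normalization $1/N^{\gamma}$, trained by stochastic gradient descent, has output variance of order $N^{1-2\gamma}$ for $\gamma\in[1/2,1]$. We ask whether the improvement with $\gamma$ continues past the mean-field value $\gamma=1$, and we show for the tanh activation that it does not. For orthonormal inputs and $1<\gamma<3/2$ we find the infinite-width limit explicitly. It is discontinuous in time: the predictions rise together, overshoot, and then jump onto their labels one by one. If in addition the initial outer weights dominate the inner ones, the peak variance at the first point to be fitted has exact order $N^{2|\gamma-1|-1}$ for every $\gamma\in[1/2,3/2)$. The mean-field normalization is therefore its unique minimizer. We also show that, on an open set of data sets, the limit for $1<\gamma<2$ never learns more than the mean of the labels.
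\end{abstract}

\section{Introduction}

The behavior of a wide neural network depends on how its output is normalized. The factor $1/\sqrt N$ leads to the neural tangent kernel limit \cite{JGH}, and the factor $1/N$ leads to the mean-field limit \cite{CB,MMN,RVE,SS1}. The normalization is chosen by the user, so one would like to know which choice gives the best statistical behavior.

Yu and Spiliopoulos \cite{YS} studied this problem for the family
\begin{equation}\label{eq:net}
g^N(x)=\frac1{N^\gamma}\sum_{i=1}^N C^i\sigma(W^ix),\qquad C^i\in\R,\quad W^i,x\in\R^d,
\end{equation}
where $W^ix$ is the inner product. Given data $(x_b,y_b)_{b=1}^M$ and independent uniform indices $b_0,b_1,\dots$ in $\{1,\dots,M\}$, stochastic gradient descent (SGD) on the square loss reads
\begin{equation}\label{eq:sgd}
\begin{aligned}
C^i_{k+1}&=C^i_k+\frac{\alpha^N}{N^\gamma}\big(y_{b_k}-g^N_k(x_{b_k})\big)\sigma(W^i_kx_{b_k}),\\
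W^i_{k+1}&=W^i_k+\frac{\alpha^N}{N^\gamma}\big(y_{b_k}-g^N_k(x_{b_k})\big)C^i_k\sigma'(W^i_kx_{b_k})x_{b_k},
\end{aligned}
\qquad \alpha^N=\frac{\alpha}{N^{2-2\gamma}},
\end{equation}
with $\alpha>0$ fixed. Write $h^N_t=g^N_{\lfloor Nt\rfloor}$. The asymptotic expansion of \cite{YS} shows that the variance of $h^N_t$ has order $N^{1-2\gamma}$, which improves as $\gamma$ increases from $1/2$ to $1$. It also shows that for $\gamma<1$ the bias disappears as $N$ and $t$ grow. In the experiments of \cite{YS,YSdeep} the accuracy improves with $\gamma$ as well.

The best value, $\gamma=1$, is an endpoint of the interval that was examined, while \eqref{eq:net} and \eqref{eq:sgd} make sense for all $\gamma$. This leads to three questions.
\begin{enumerate}
\item Does $h^N_t$ have a limit when $\gamma>1$?
\item Does the variance keep decreasing, or is $\gamma=1$ a true minimum?
\item Does the bias still disappear as $N$ and $t$ grow?
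\end{enumerate}

We answer them for $\sigma=\tanh$, under assumptions on the data. First, for orthonormal inputs and $\gamma\in(1,3/2)$ there is an explicit limit, and it has jumps. Second, the jumps amplify the sampling noise of SGD. If $x_1$ is the input with the smallest label and the horizon $T$ includes its jump, then
\begin{equation}\label{eq:law}
\sup_{t\le T}\Var h^N_t(x_1)\asymp N^{2|\gamma-1|-1},\qquad \tfrac12\le\gamma<\tfrac32 .
\end{equation}
The exponent is symmetric about the mean-field value. Third, for an open set of data sets the bias stays of order one for all $t$.

Networks with a small output scale have been studied from other points of view. The output scale was identified in \cite{COB} as the parameter that controls lazy training, and \cite{Luo} gives a phase diagram for ReLU networks. Atanasov et al.\ \cite{AMSP} observe staircase loss curves in this regime and analyze it through linear networks. Geiger et al.\ \cite{GSJW} note in passing that the variance of trained deep networks blows up at very small output scales, and leave the observation unexplained. They measure it on test data after full-batch training, so \eqref{eq:law} concerns a different quantity.

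The closest rigorous results treat gradient flow from a vanishing initialization. Limits with jumps are known for diagonal linear networks \cite{PF} and for ReLU networks on orthogonal inputs \cite{BPF,Town}. Boursier and Flammarion \cite{BF} show that arbitrarily wide ReLU networks can fail to fit three data points. These results rely on homogeneity, and their jumps occur when small weights become large. Here the inner weights start at order one, and the jumps occur when saturated neurons change sign. To our knowledge, neither the limit of \eqref{eq:sgd} nor the order of its fluctuations has been determined for any $\gamma>1$.

Section \ref{S:main} states the results. Section \ref{S:compare} compares them with the theory for $\gamma\le1$. Section \ref{S:discuss} explains the mechanism and the limitations, and Section \ref{S:concl} concludes. All proofs are in the appendix: \ref{A:prelim} treats the start of training, \ref{A:lln} the limit, \ref{A:var} the variance and \ref{A:bias} the bias.

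\section{Setting and main results}\label{S:main}

The following assumption is in force throughout.

\begin{assumption}\label{a:basic}
\begin{enumerate}
\item $\sigma=\tanh$.
\item $x_b\ne0$, $y_b>0$ and $x_bx_{b'}\ge0$ for all $b,b'$.
\item The pairs $(C^i_0,W^i_0)$ are i.i.d.\ with law $\mu_0$ and independent of $(b_k)$. The variable $C_0$ is bounded, centered, has no atoms, and is independent of $W_0$.
\end{enumerate}
\end{assumption}

Since $\sigma$ is odd, replacing $(x_b,y_b)$ by $(-x_b,-y_b)$ does not change \eqref{eq:sgd}. Hence (ii) covers all data with nonzero inputs and labels such that $y_by_{b'}\,x_bx_{b'}\ge0$. The first two theorems need more.

\begin{assumption}\label{a:orth}
The inputs are orthonormal, $M\ge2$, and $y_1<\dots<y_M$.
\end{assumption}

Put $\beta=\alpha/M$. Starting from $T_0=0$ and $m_0=0$, define a continuous function $m$ and times $T_j$ recursively by
\begin{equation}\label{eq:m}
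\dot m_t=\beta\sum_{b\ge j}(y_b-m_t)\ \text{ on }(T_{j-1},T_j),\qquad
T_j=\inf\Big\{t>T_{j-1}:\int_0^t m_s(y_j-m_s)\,ds=0\Big\}.
\end{equation}
By induction, $m$ increases on the $j$-th interval towards the mean of $y_j,\dots,y_M$. This mean exceeds $y_j$ when $j<M$. For $j\ge2$ the integral in \eqref{eq:m} equals $(y_j-y_{j-1})\int_0^{T_{j-1}}m_s\,ds>0$ at $t=T_{j-1}$. Consequently
\[
0<T_1<\dots<T_{M-1}<T_M=\infty,\qquad m_{T_j}>y_j\ \ (j<M),\qquad \lim_{t\to\infty}m_t=y_M .
\]

\begin{theorem}\label{t:lln}
Let Assumptions \ref{a:basic} and \ref{a:orth} hold, let $\gamma\in(1,3/2)$, and set
\[
h_t(x_b)=\begin{cases}m_t,&t<T_b,\\ y_b,&t\ge T_b.\end{cases}
\]
Then for all $b$, $T<\infty$ and $\eps>0$, as $N\to\infty$,
\[
\sup_{t\le T,\ |t-T_b|\ge\eps}\big|h^N_t(x_b)-h_t(x_b)\big|\to0\quad\text{in probability.}
\]
\end{theorem}

Thus every prediction except the last one passes its label, keeps rising, and then falls back onto the label in a single jump. The proof is in Appendix \ref{A:lln}.

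For the variance we assume that the outer weights dominate at initialization. This is the analogue for tanh of the condition $|c|\ge\|w\|$ used for ReLU networks \cite{BF}.

\begin{assumption}\label{a:init}
The variable $C_0$ has a bounded density and $\P(W_0x_1\ne0)>0$. There are constants $w_+,c_-,c_+$ such that $\|W_0\|\le w_+$ and $\sinh w_+<c_-\le|C_0|\le c_+$ almost surely.
\end{assumption}

\begin{theorem}\label{t:var}
Let Assumptions \ref{a:basic}--\ref{a:init} hold. For every $\gamma\in[1/2,3/2)$ and $T\in(T_1,\infty)$ there is $K<\infty$ such that, for large $N$,
\[
K^{-1}N^{2|\gamma-1|-1}\le\sup_{t\le T}\Var h^N_t(x_1)\le KN^{2|\gamma-1|-1}.
\]
When $\gamma\in(1,3/2)$, the following also hold.
\begin{enumerate}
\item For every $b$ and $T'<T_b$, we have $\sup_{t\le T'}\Var h^N_t(x_b)=O(1/N)$.
\item For every $b<M$ there are constants $K,L$ and deterministic intervals $I_N$ of length $LN^{1-\gamma}$, whose endpoints tend to $T_b$, such that for large $N$
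\[
\frac1{|I_N|}\int_{I_N}\Var h^N_t(x_b)\,dt\ge K^{-1}N^{2\gamma-3}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{A:var}. By (ii), the variance integrated over $[0,T]$ is at least of order $N^{\gamma-2}$. So every $\gamma\in(1,3/2)$ is worse than $\gamma=1$ even after averaging over time.

We now drop orthogonality and turn to the bias. Let $\hat w$ be the vector of least norm with $\hat wx_b\ge1$ for all $b$. It exists because a multiple of $\sum_bx_b$ is feasible. Let $\CS=\{b:\hat wx_b=1\}$ be the set of support vectors, and put
\[
\bar y=\frac1M\sum_by_b,\qquad m^*_t=\bar y\,(1-e^{-\alpha t}).
\]

\begin{theorem}\label{t:bias}
Let Assumption \ref{a:basic} hold and let $\gamma\in(1,2)$. If $m^*_T<y_b$ for all $b\in\CS$, then for every $x\in\R^d$ with $\hat wx\ne0$,
\[
\sup_{t\le T}\big|h^N_t(x)-m^*_t\sgn(\hat wx)\big|\to0\quad\text{in probability.}
\]
In particular, if $y_b>\bar y$ for all $b\in\CS$, then
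\[
\lim_{t\to\infty}\lim_{N\to\infty}\sum_b\big(y_b-\E h^N_t(x_b)\big)^2=\sum_b(y_b-\bar y)^2>0 .
\]
\end{theorem}

The proof is in Appendix \ref{A:bias}.

\begin{remark}\label{r:example}
Consider univariate regression with an intercept: $x_b=(1,\xi_b)$, where $0<\xi_1<\dots<\xi_M$ and $M\ge2$. Then $\hat w=x_1/\|x_1\|^2$ and $\CS=\{1\}$. If $y_b=f(\xi_b)$ for any positive, strictly decreasing $f$, then $y_1>\bar y$, and the limit learns only the constant $\bar y$. All the inequalities used are strict, so the conclusion persists under small perturbations of the data.
\end{remark}

\section{Comparison with the theory for $\gamma\le1$}\label{S:compare}

\subsection{The range $1/2<\gamma<1$}
If $W_0$ is centered and integrable, Theorem 2.1 of \cite{YS} states that the vector of predictions converges to $(I-e^{-At})y$, where
\[
A_{bb'}=\beta\E\big[\sigma(W_0x_b)\sigma(W_0x_{b'})+C_0^2\sigma'(W_0x_b)\sigma'(W_0x_{b'})\,x_bx_{b'}\big].
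\]
This limit is smooth in time, linear in the labels, and dependent on $\mu_0$. The limit in Theorem \ref{t:lln} has none of these properties. The matrix $A$ is positive definite when the inputs are pairwise non-parallel and $W_0$ has a density. In that case the data of Remark \ref{r:example} are fitted exactly as $t\to\infty$ for every $\gamma\in(1/2,1)$, and for no $\gamma\in(1,2)$.

The two branches of \eqref{eq:law} have different origins. The left branch is the rate found in \cite{YS}, and it comes from the random output at initialization. The right branch is produced by the sampling of the data. Indeed, our lower bound compares two runs with identical initial weights.

\subsection{The value $\gamma=1$}
Here the empirical measure of the parameters converges to the solution of a nonlinear evolution equation \cite{SS1}, with Gaussian fluctuations of order $N^{-1/2}$ \cite{SS2}. With $\kappa=N^{\gamma-1}$, the algorithm \eqref{eq:sgd} is the mean-field algorithm with labels $\kappa y_b$, whose output is then divided by $\kappa$. The usual Gr\"onwall estimates deteriorate at least exponentially in $\kappa$, so they give no information for $\gamma>1$. Our main technical step, Proposition \ref{p:stab}, is a fluctuation bound whose constant does not depend on $\kappa$, even across the jumps.

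\section{Discussion of the mechanism and of the assumptions}\label{S:discuss}

We describe the dynamics informally.
\begin{itemize}
\item The output is at most $\max_i|C^i|/\kappa$, so the outer weights must grow to order $\kappa$. With a learning rate of smaller order than that in \eqref{eq:sgd}, the limit would be zero. Almost all neurons saturate within a time of order $1/\kappa$, after which the network acts like one sign unit with amplitude $m_t$.
\item For orthonormal inputs, the depth of saturation at $x_b$ is measured by $P_b(t)=\beta\int_0^{t\wedge T_b}m_s(y_b-m_s)\,ds$. After $m_t$ passes $y_b$, this quantity must return to zero before any neuron can respond. This delay causes the overshoot.
\item The neurons reach zero depth within a time of order $1/\kappa$ of each other, which is the duration of a jump. Sampling noise shifts the jump by a time of order $N^{-1/2}$. The output therefore fluctuates by $\kappa N^{-1/2}$, whose square is $N^{2\gamma-3}$.
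\item For correlated inputs, the inner weights of a saturated neuron feel only the support vectors. If these always ask for a larger output, the saturation is never undone.
\end{itemize}

The limit satisfies $\dot P=\beta m(y-h)$ and $P\in\partial(\frac16\|h\|_\infty^3)$. Up to a change of time, it is an inverse scale space flow in the sense of \cite{BGOX}. Integrated residuals determine the jump times in a similar way in \cite{PF}, where the relevant norm is $\ell^1$.

The proofs borrow two further ideas. The conserved quantity in Lemma \ref{l:coord} is the tanh case of a known invariant of gradient flow \cite{Zhao}. The comparison with $\hat w\log t$ in Appendix \ref{A:bias} follows \cite{Soudry}. For a related max-margin limit of ReLU classifiers, see \cite{PL}.

Theorems \ref{t:lln} and \ref{t:var} are proved only for orthonormal inputs, and the upper bound through the jumps is proved only at $x_1$. At $\gamma=3/2$ a single SGD step can move an unsaturated inner weight by order one, and our proofs of these two theorems stop there.

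\section{Conclusions}\label{S:concl}
The advantage of a larger normalization exponent ends at $\gamma=1$. In the setting of Theorem \ref{t:var}, the peak variance rises to the right of the mean-field value at exactly the rate at which it falls to the left. On other data sets a new bias appears, which does not vanish as the width and then the training time grow. It remains open whether \eqref{eq:law} extends to correlated inputs whose limit has jumps, and what replaces Theorem \ref{t:lln} for $\gamma\ge3/2$.

\appendix

\section{A Priori Bounds and the Initial Layer}\label{A:prelim}

Except in Section \ref{s:lazy}, we assume $\gamma\in(1,2)$. We fix $T$, take $N$ large, and write
\[
\kappa=N^{\gamma-1},\qquad\delta=N^{-1/2},\qquad\tau=\tau(t)=t+1/\kappa .
\]
The constant $K$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $N$, the time, the neuron or the realization. We usually drop the neuron index $i$. A subscript $k$ refers to step $k$, an argument $t$ refers to step $\lfloor Nt\rfloor$, and $\Delta$ denotes a forward increment. Set
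\[
a=C/\kappa,\qquad z_b=Wx_b,\qquad r_b=y_b-g^N(x_b),\qquad R_{b,k}=\frac\alpha N\sum_{j<k}r_{b,j}\one_{b_j=b}.
\]
Then \eqref{eq:net} and \eqref{eq:sgd} become
\begin{equation}\label{eq:scaled}
g^N(x)=\frac1N\sum_ia^i\sigma(W^ix),\qquad
\Delta a=\sum_b\sigma(z_b)\Delta R_b,\qquad
\Delta W=\kappa^2a\sum_b\sigma'(z_b)x_b\Delta R_b .
\end{equation}
Replacing one neuron $(C,W)$ by $(-C,-W)$ at all times preserves these equations and the output. We call this a change of sign.

The quantity $\max_i|a^i|$ bounds $|g^N|$, and it grows by at most $\frac\alpha N(\max_by_b+\max_i|a^i|)$ in one step. Hence, for every realization and $t\le T$,
\begin{equation}\label{eq:apriori}
|a(t)|+|h^N_t(x)|\lesssim\tau,\qquad|\Delta a|+|\Delta R_b|\lesssim1/N .
\end{equation}
We fix $t_0\in(0,T)$ so small that $r_b\ge y_b/2$ on $[0,t_0]$ for all $b$ and large $N$.

Define
\begin{equation}\label{eq:mart}
\CM_b(t)=R_b(t)-\beta\int_0^tr_b(s)\,ds=\frac\alpha N\sum_{k<\lfloor Nt\rfloor}r_{b,k}\Big(\one_{b_k=b}-\frac1M\Big)+O(1/N).
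\end{equation}
The sum is a martingale with increments $O(1/N)$. Let $\Omega_N$ be the event that, for all $b$,
\begin{equation}\label{eq:omega}
\sup_{t\le T}|\CM_b(t)|\le N^{-1/4},\qquad
\Big|\sum_{j<k}\Big(\one_{b_j=b}-\frac1M\Big)\Big|\le k^{2/3}\quad\text{for all }k\ge\sqrt{N/\kappa}.
\end{equation}
By the Azuma--Hoeffding inequality, $\P(\Omega_N^c)$ decays faster than any power of $N$.

\begin{lemma}\label{l:layer}
There is an open set $\CU\subset\R^{1+d}$ with $\mu_0(\CU)=1$ and the following property. For every compact $\CV\subset\CU$ there is $s_0\ge3$ such that, on $\Omega_N$ and for large $N$, each neuron started in $\CV$ satisfies, after a possible change of sign,
\[
\|W(s_0/\kappa)\|\lesssim1,\qquad\text{and}\qquad a(t)\gtrsim\tau,\quad z_b(t)\ge1\quad\text{for }t\in[s_0/\kappa,t_0].
\]
The constants depend on $\CV$. For orthonormal inputs, $\CU$ contains $\{c>\sinh\|w\|\}$. If $\CV$ lies in that set, no change of sign is needed and $a>0$ on $[0,t_0]$.
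\end{lemma}

\begin{proof}
Let $u(w)=\beta\sum_by_b\sigma(wx_b)$ and consider
\begin{equation}\label{eq:ode}
c'=u(w),\qquad w'=c\nabla u(w).
\end{equation}
The open sets $\CO=\{c>1,\ wx_b>1\ \forall b\}$ and $-\CO$ are forward invariant. Let $\CU$ be the open set of initial points whose trajectories enter one of them.

Let $\psi$ be the flow of $\nabla u$. Then $w(s)=\psi_{q(s)}(w_0)$, where $q(0)=0$, $q'=c$ and $q''=U(q):=u(\psi_q(w_0))$. By Assumption \ref{a:basic}(ii), the function $z(q)=\psi_q(w_0)x_b$ satisfies $z'\ge\beta y_b\|x_b\|^2\sigma'(z)$, so it increases from $-\infty$ to $\infty$. Thus $U$ increases from $-\alpha\bar y$ to $\alpha\bar y$.

If $q$ is unbounded above, then $U(q)>0$ and $q'>0$ at some time. From then on $q$ and $q'$ increase to infinity, and the trajectory enters $\CO$. If $q$ is unbounded below, it enters $-\CO$. Two solutions with the same $w_0$ and with $c_0>\tilde c_0$ satisfy $q(s)-\tilde q(s)\ge(c_0-\tilde c_0)s$, because $U$ is increasing. So for each $w_0$ at most one $c_0$ gives a bounded $q$, and $\mu_0(\CU)=1$.

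For orthonormal inputs, \eqref{eq:ode} conserves $c^2-\sum_b\sinh^2(wx_b)$. Since $s\mapsto\sinh^2\sqrt s$ is increasing and superadditive, this quantity is positive if $c_0>\sinh\|w_0\|$. Then $c$ stays above a positive constant, and the trajectory enters $\CO$.

By compactness there is $s_0\ge3$ such that the time-$s_0$ image of $\CV$ is a compact subset of $\CO\cup(-\CO)$. Put $k_0=\lfloor Ns_0/\kappa\rfloor$ and $\theta=(C,W)$. For $k\le k_0$, \eqref{eq:apriori} gives $|C_k|\le K$ and
\[
\Delta\theta_k=\frac\kappa N\big(F_{b_k}(\theta_k)+O(1/\kappa)\big),\qquad F_b(c,w)=\alpha y_b\nabla\big(c\sigma(wx_b)\big).
\]
The fields $F_b$ are bounded and Lipschitz on $\{|c|\le K\}$, so $k\mapsto F_b(\theta_k)$ has total variation $O(1)$ up to $k_0$. By summation by parts and \eqref{eq:omega}, replacing $F_{b_k}$ by $\frac1M\sum_bF_b$ changes the partial sums by $O\big(\frac\kappa Nk_0^{2/3}\big)=o(1)$. By Gr\"onwall's inequality, $\theta_k$ is then uniformly within $o(1)$ of the solution of \eqref{eq:ode} at time $\kappa k/N$.

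Hence $\theta_{k_0}\in\CO$ after a possible change of sign. Until time $t_0$ all residuals are positive. So from step $k_0$ on, each $z_b$ is nondecreasing and $\Delta a\gtrsim1/N$. This gives the stated bounds.
\end{proof}

From now on, neurons started in $\CU$ carry the sign given by this lemma.

\section{Proof of Theorem \ref{t:lln}: Limit of the Network Output}\label{A:lln}

In this section the inputs are orthonormal and $\gamma\in(1,3/2)$, so that $\kappa^2/N\to0$. By \eqref{eq:scaled},
\[
\Delta z_b=\kappa^2a\,\sigma'(z_b)\Delta R_b=O(\kappa^2/N).
\]

\subsection{The Pre-limit Equations}

\begin{lemma}\label{l:tv}
We have $|r_{b,k+1}|\le|r_{b,k}|+K/N$, and $r_b$ has total variation $O(1)$ on $[0,T]$.
\end{lemma}

\begin{proof}
By \eqref{eq:apriori} and the mean value theorem, there are points $z^{i*}$ such that
\[
\Delta g^N(x_b)=O(1/N)+\one_{b_k=b}\,\frac{\alpha\kappa^2}N\,r_{b,k}\,\frac1N\sum_i(a^i)^2\sigma'(z^i_b)\sigma'(z^{i*}).
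\]
So $r_{b,k+1}=\vartheta_kr_{b,k}+O(1/N)$ with $\vartheta_k\in[0,1]$, which gives the first claim. It also gives $|\Delta r_{b,k}|\le|r_{b,k}|-|r_{b,k+1}|+K/N$. Summing over $k$ proves the second.
\end{proof}

We now pass to coordinates in which the inner weights move at a bounded speed. Let
\[
\Psi(z)=\int_0^z\cosh^2v\,dv,\qquad p_b=\frac{\Psi(z_b)}{\kappa^2},\qquad S(p)=\tanh\Psi^{-1}(\kappa^2p),\qquad\Theta(p)=\int_0^pS(v)\,dv .
\]
Then $S(p_b)=\sigma(z_b)$, $S'(p_b)=\kappa^2\cosh^{-4}z_b$ and $2\Theta(p_b)=\kappa^{-2}\sinh^2z_b$. Since $|\Psi|\le\cosh^2$,
\begin{equation}\label{eq:S}
0<S'(p)\lesssim\frac{\kappa^2}{1+\kappa^4p^2},\qquad1-|S(p)|\lesssim\frac1{1+\kappa^2|p|},\qquad|S''|\le4\kappa^2S' .
\end{equation}
The function $\Theta$ is $1$-Lipschitz, and $\Theta(p)\to|p|$ locally uniformly as $N\to\infty$.

\begin{lemma}\label{l:coord}
For neurons started in a compact set $\CV\subset\CU$, and with $\eps_N=\kappa^2/N$,
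\begin{align}
p_b(t)&=p_b(0)+\int_0^ta(s-)\,dR_b(s)+O(\tau\eps_N),\label{eq:p}\\
a(t)^2-2\sum_b\Theta(p_b(t))&=a(0)^2-2\sum_b\Theta(p_b(0))+O(\eps_N).\label{eq:cons}
\end{align}
If $a>0$ on $[0,T]$, the same holds with $\eps_N=(\log N)/N$. On $\Omega_N$ we also have
\begin{equation}\label{eq:plow}
p_b(t)\gtrsim\tau^2\qquad\text{for }t\in[s_0/\kappa,t_0].
\end{equation}
\end{lemma}

\begin{proof}
Taylor's formula gives
\begin{equation}\label{eq:step}
\Delta p_b=a\Delta R_b\big(1+O(|\Delta z_b|)\big),\qquad
\Delta\big(2\Theta(p_b)\big)=2a\sigma(z_b)\Delta R_b+O\big(|a\Delta R_b||\Delta z_b|\big).
\end{equation}
Also $\Delta(a^2)=2a\sum_b\sigma(z_b)\Delta R_b+O(N^{-2})$. Summing proves the first claim. In particular $|p_b|\lesssim1$, and so $|z_b|\lesssim\log N$.

If $a>0$, then $\Delta z_b$ has the sign of $r_b$, so $|a\Delta R_b||\Delta z_b|\lesssim\frac\tau N\,r_b\Delta z_b$. Summation by parts and Lemma \ref{l:tv} give $\sum_kr_{b,k}\Delta z_{b,k}\lesssim\max_k|z_{b,k}|\lesssim\log N$. This proves the second claim.

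Finally, let $k_0\le k\le Nt_0$. Lemma \ref{l:layer} gives $p_{b,k}\gtrsim\kappa^{-2}$ and $\Delta p_{b,k}\gtrsim kN^{-2}\one_{b_k=b}$. The first bound proves \eqref{eq:plow} for $k\le2k_0$. For larger $k$, \eqref{eq:omega} shows that $b$ is drawn at least $k/(4M)$ times between steps $k/2$ and $k$, and the second bound applies.
\end{proof}

\subsection{Identification of the Limit}

Recall that $P_b(t)=\beta\int_0^{t\wedge T_b}m_s(y_b-m_s)\,ds$. It is positive exactly for $0<t<T_b$. The next statement is deterministic.

\begin{proposition}\label{p:lln}
Take a sequence of realizations, the $N$-th of which lies in $\Omega_N$ for large $N$. Suppose that for every $\eps>0$ some compact subset of $\CU$ contains all but $\eps N$ of the initial points for large $N$. Then the convergence in Theorem \ref{t:lln} holds along this sequence. Moreover $(a,p)\to(m,P)$, uniformly on $[0,T]$ and over the neurons started in any given compact subset of $\CU$.
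\end{proposition}

\begin{proof}
It suffices to prove this along a further subsequence of any subsequence. By Lemma \ref{l:tv} and Helly's theorem, we may assume that $r_b(t)\to r^\infty_b(t)$ for all $b$ and $t$.

Choose for each $N$ a neuron started in a fixed compact subset of $\CU$. By \eqref{eq:apriori} and \eqref{eq:step}, the paths $(a,p)$ have uniformly convergent subsequences. Call any limit $(a^\infty,p^\infty)$ obtained in this way a \emph{limit neuron}. All limit neurons start at zero and have a common Lipschitz constant. By \eqref{eq:mart}, \eqref{eq:p} and \eqref{eq:cons}, they satisfy
\begin{equation}\label{eq:limit}
\dot p^\infty_b=\beta a^\infty r^\infty_b\quad\text{a.e.},\qquad(a^\infty)^2=2\sum_b|p^\infty_b| .
\end{equation}
Any $\eps N$ neurons contribute $O(\eps)$ to the output. Therefore, at a time when all limit neurons agree, \eqref{eq:S} yields
\begin{equation}\label{eq:res}
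r^\infty_b=y_b-a^\infty\sgn p^\infty_b\qquad\text{if }p^\infty_b\ne0 .
\end{equation}

On $(0,t_0]$ we have $p_b^\infty>0$ by \eqref{eq:plow}. So $\sigma(z_b)\to1$, and \eqref{eq:scaled} gives $a^\infty(t)=\beta\sum_b\int_0^tr^\infty_b$. Hence all limit neurons agree on $[0,t_0]$. By \eqref{eq:res} they equal $(m,P)$ there, and $t_0<T_1$.

Suppose that all limit neurons equal $(m,P)$ on $[0,t]$, where $t_0\le t<T$ and $T_{j-1}\le t<T_j$. On a short interval after $t$, all of them satisfy
\[
a^\infty>0,\qquad p^\infty_b>0\ \text{ for }b\ge j,\qquad a^\infty>y_b\ \text{ for }b<j .
\]
There they solve $\dot p=\beta(2\|p\|_1)^{1/2}r^\infty$. The right side is locally Lipschitz in $p\ne0$, so they still agree. For $b<j$, equations \eqref{eq:limit} and \eqref{eq:res} show that $\dot p^\infty_b$ and $p^\infty_b$ have opposite signs wherever $p^\infty_b\ne0$. So $p^\infty_b$ stays at zero. Differentiating the second identity in \eqref{eq:limit} now gives $\dot a^\infty=\beta\sum_{b\ge j}(y_b-a^\infty)$. Thus the equality with $(m,P)$ extends beyond $t$, and by continuity it holds on $[0,T]$. This proves the second claim.

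The uniform convergence of $h^N_t(x_b)$ for $t\le T_b-\eps$ follows, using \eqref{eq:apriori} near $t=0$. On $(T_b,T]$, equation \eqref{eq:limit} forces $r_b^\infty=0$ almost everywhere. For $t\ge T_b+\eps$ and $0<\eps'<\eps$, Lemma \ref{l:tv} gives
\[
|r_b(t)|\le\frac1{\eps'}\int_{T_b}^T|r_b(s)|\,ds+K\Big(\eps'+\frac1N\Big).
\]
Let $N\to\infty$ and then $\eps'\to0$.
\end{proof}

By Hoeffding's inequality and the Borel--Cantelli lemma, the hypotheses of Proposition \ref{p:lln} hold almost surely under any coupling of the different widths. This proves Theorem \ref{t:lln}.\qed

\section{Proof of Theorem \ref{t:var}: Order of the Variance}\label{A:var}

Until Section \ref{s:lazy}, let $\gamma\in(1,3/2)$, so that $\kappa\delta\to0$. Change the sign of every neuron with $C_0<0$. The initial points are then i.i.d.\ with a law $\mu$ on the compact set $\CV=[c_-,c_+]\times\{\|w\|\le w_+\}$, which lies in $\{c>\sinh\|w\|\}$.

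\subsection{A Deterministic Reference System}

For $\theta=(c,w)\in\CV$, let $\bar a(t;\theta)$ and $\bar p_b(t;\theta)$ solve
\begin{equation}\label{eq:ref}
\dot{\bar a}=\beta\sum_bS(\bar p_b)\bar r_b,\qquad
\dot{\bar p}_b=\beta\bar a\bar r_b,\qquad
\bar r_b=y_b-\bar h_b,\qquad\bar h_b=\int\bar aS(\bar p_b)\,d\mu,
\end{equation}
with $\bar a(0)=c/\kappa$ and $\bar p_b(0)=\Psi(wx_b)/\kappa^2$. This is a locally Lipschitz equation in $C(\CV)^{1+M}$, and the bound $|\bar a|\lesssim\tau$ makes its solution global.

The system \eqref{eq:ref} is \eqref{eq:scaled} without sampling or discretization. In particular $\dot{\bar r}_b=-\Lambda_b\bar r_b+O(1)$, where $\Lambda_b=\beta\int\bar a^2S'(\bar p_b)\,d\mu\ge0$. The proofs in Appendices \ref{A:prelim} and \ref{A:lln} therefore apply to it, with sums replaced by integrals and with $\CM_b=\eps_N=0$. So $(\bar a,\bar p)\to(m,P)$ uniformly on $[0,T]\times\CV$, and $\bar h_b(t)\to h_t(x_b)$ for $t\ne T_b$.

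All neurons start in $\CV$, so Proposition \ref{p:lln} also gives $(a,p)\to(m,P)$ uniformly on $\Omega_N$. Hence, on $\Omega_N$ and for large $N$, both $a$ and $\bar a$ are positive on $[0,T]$, and
\begin{equation}\label{eq:alow}
a,\ \bar a\ge a_*:=m_{t_0}/2\qquad\text{on }[t_0,T].
\end{equation}
We may thus use Lemma \ref{l:coord} with $\eps_N=(\log N)/N\le\delta$.

For $t\le t_0$, on the interval between the $b$-th coordinates of any two neurons of either system, we have
\begin{equation}\label{eq:early}
S'\lesssim\kappa^{-2}\tau^{-4}.
\end{equation}
This follows from \eqref{eq:S} and \eqref{eq:plow} if $t\ge s_0/\kappa$, and from $S'\le\kappa^2$ otherwise. We will combine it with $\int_0^\infty\kappa^{-2}\tau^{-3}dt=1/2$.

\begin{lemma}\label{l:spread}
Uniformly in $t\in[t_0,T]$ and large $N$:
\begin{enumerate}
\item $|\bar p_b(t;\theta)-\bar p_b(t;\theta')|\lesssim1/\kappa$ for all $b$ and all $\theta,\theta'\in\CV$;
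\item under $\mu$, the variable $\bar p_1(t)$ has a density bounded by $K\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $D$ and $E_b$ be the differences of $\bar a$ and $\bar p_b$ between the two neurons. Then $D(0)=O(1/\kappa)$, $E_b(0)=O(\kappa^{-2})$ and $\dot E_b=\beta D\bar r_b$. With $Z(t)=1/\kappa+\sup_{s\le t}|D(s)|$, this gives $|E_b|\lesssim\tau Z$. On $[0,t_0]$, \eqref{eq:early} yields $|\dot D|\lesssim\kappa^{-2}\tau^{-3}Z$, so $Z(t_0)\lesssim1/\kappa$. On $[t_0,T]$, \eqref{eq:cons} and \eqref{eq:alow} give $|D|\lesssim\sum_b|E_b|+\kappa^{-2}$. Gr\"onwall's inequality finishes the proof.

(ii) Let $J=\kappa\,\partial_c\bar a$ and $\Pi_b=\kappa\,\partial_c\bar p_b$. Then $J(0)=1$, $\Pi_b(0)=0$ and
\[
\dot J=\beta\sum_bS'(\bar p_b)\Pi_b\bar r_b,\qquad\dot\Pi_b=\beta J\bar r_b .
\]
On $[0,t_0]$ the coefficients are nonnegative. So $J$ is nondecreasing there, $0\le\Pi_b\lesssim\tau J$, and $\dot J\lesssim\kappa^{-2}\tau^{-3}J$. It follows that $1\le J\le K$ and $J(t_0)-J(t)\lesssim(\kappa\tau)^{-2}$.

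Differentiating \eqref{eq:cons} in $c$ gives $\bar aJ=\sum_bS(\bar p_b)\Pi_b+c/\kappa$. By \eqref{eq:alow} and Gr\"onwall's inequality, $J$ and $\Pi$ are bounded on $[t_0,T]$. On compact subintervals of $[t_0,T_1)$ we then have $\dot J=O(\kappa^{-2})$ by \eqref{eq:S}. So $J(t)-J(t_0)\to0$ for every $t\in(0,T_1)$, uniformly in $\theta$. Since $\bar r_1\to0$ after $T_1$, dominated convergence gives
\[
\Pi_1(t)=\beta J(t_0)\int_0^{t\wedge T_1}(y_1-m_s)\,ds+o(1),
\]
uniformly in $t$ and $\theta$. For $t\in[t_0,T_1]$,
\[
y_1\int_0^t(y_1-m_s)\,ds=\int_0^t(y_1-m_s)^2ds+\frac{P_1(t)}\beta\ge\int_0^{t_0}(y_1-m_s)^2ds>0 .
\]
Therefore $\partial_c\bar p_1(t)\gtrsim1/\kappa$ on $\CV$. Given $W_0$ and $\sgn C_0$, the variable $c=|C_0|$ has a bounded density, and (ii) follows.
\end{proof}

\subsection{Fluctuations of the Parameters}

Let $(\bar a^i,\bar p^i)$ be the reference neuron with the same initial point as neuron $i$. Define
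\[
D^i=a^i-\bar a^i,\qquad E^i_b=p^i_b-\bar p^i_b,\qquad X_b(t)=R_b(t)-\beta\int_0^t\bar r_b\,ds,\qquad e_b(t)=h^N_t(x_b)-\bar h_b(t).
\]
Let $\zeta_b=\frac1N\sum_i\bar a^iS(\bar p^i_b)-\bar h_b$. At each time it is an average of bounded, centered i.i.d.\ variables. Set
\[
\Gamma=\delta+\sum_b\Big(\sup_{t\le T}|\CM_b(t)|+\int_0^T|\zeta_b|\,dt\Big).
\]
The inequalities of Azuma--Hoeffding and Jensen give
\begin{equation}\label{eq:subg}
\E\exp\big(\Gamma^2/(K\delta^2)\big)\le K .
\end{equation}

\begin{proposition}\label{p:stab}
On $\Omega_N$ we have $|D^i(t)|+|E^i_b(t)|+|X_b(t)|\lesssim\Gamma$ for all $i$, $b$ and $t\le T$.
\end{proposition}

\begin{proof}
Subtracting \eqref{eq:ref} from the equations for SGD gives
\begin{align}
D(t)&=\beta\sum_b\int_0^t\big(S(p_b)-S(\bar p_b)\big)\bar r_b\,ds+\sum_b\int_0^tS(p_b(s-))\,dX_b,\label{eq:D}\\
E_b(t)&=\beta\int_0^tD\bar r_b\,ds+a(t)X_b(t)-\int_0^tX_b\,da+O(\tau\delta),\label{eq:E}\\
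X_b(t)&=-\beta\int_0^te_b\,ds+\CM_b(t),\label{eq:X}\\
e_b&=\frac1N\sum_iD^iS(p^i_b)+\frac1N\sum_i\bar a^i\big(S(p^i_b)-S(\bar p^i_b)\big)+\zeta_b .\label{eq:e}
\end{align}
In \eqref{eq:E} we integrated by parts. Let
\[
Z(t)=\delta+\sup_{s\le t}\Big(\max_i|D^i(s)|+\max_b|X_b(s)|\Big),\qquad H(t)=\Gamma+\int_0^tZ\,ds .
\]

\emph{Step 1: $t\le t_0$.} By \eqref{eq:E} and \eqref{eq:apriori}, $|E_b|\lesssim\tau Z$. Then \eqref{eq:early} gives $|S(p_b)-S(\bar p_b)|\lesssim\kappa^{-2}\tau^{-3}Z$. Since $\bar a\lesssim\tau$ and $\kappa\tau\ge1$, we obtain
\begin{equation}\label{eq:eearly}
|e_b|\lesssim Z+|\zeta_b|,
\end{equation}
and so $|X_b|\lesssim H$. Each $p_b$ is monotone on $[0,t_0]$. After integration by parts, the last integral in \eqref{eq:D} is therefore at most $3\sup_{s\le t}|X_b(s)|$ in absolute value. Hence
\[
Z(t)\lesssim\Gamma+\int_0^t(1+\kappa^{-2}\tau^{-3})Z\,ds,
\]
and Gr\"onwall's inequality gives $Z(t_0)\lesssim\Gamma$.

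\emph{Step 2: $t_0\le t\le T$.} Now $S'$ can be as large as $\kappa^2$, and we use only that $S$ is increasing. By \eqref{eq:E} and $|\Delta a|\lesssim1/N$,
\[
|E^i_b(t)-a^i(t)X_b(t)|\lesssim H(t).
\]
By \eqref{eq:alow}, there is $K_1$ such that $X_b(t)>K_1H(t)$ implies $E^i_b(t)>0$ for all $i$. At such times the second sum in \eqref{eq:e} is positive, so $e_b\ge-Z-|\zeta_b|$.

Let $s$ be the supremum of the times in $[t_0,t]$ at which $X_b\le K_1H$, with $s=t_0$ if there are none. The jumps of $X_b$ are $O(1/N)$, so $X_b(s)\le KH(t)$, by Step 1 in the second case. By \eqref{eq:X},
\[
X_b(t)\le X_b(s)+\beta\int_s^t(Z+|\zeta_b|)+2\sup|\CM_b|\le KH(t).
\]
The same argument bounds $-X_b(t)$. Thus $|X_b|+|E_b|\lesssim H$.

Finally, \eqref{eq:cons} and \eqref{eq:alow} give $|D|=|a^2-\bar a^2|/(a+\bar a)\lesssim\sum_b|E_b|+\delta$. So $Z\lesssim H$ on $[0,T]$, and Gr\"onwall's inequality gives $H(T)\lesssim\Gamma$.
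\end{proof}

\subsection{Upper Bounds}

Since $\bar h_b$ is deterministic, $\Var h^N_t(x_b)\le\E e_b(t)^2$. The error $e_b$ is bounded, so $\Omega_N^c$ contributes $o(1/N)$, and we may work on $\Omega_N$.

Let $t\le T'<T_b$. Then $|e_b(t)|\lesssim\Gamma+|\zeta_b(t)|$. For $t\le t_0$ this follows from \eqref{eq:eearly}. For $t\ge t_0$ it follows from \eqref{eq:e} and \eqref{eq:S}, because $p_b$ and $\bar p_b$ are bounded below by a positive constant. Together with \eqref{eq:subg}, this proves part (i) of the theorem.

Now let $b=1$ and $t\in[t_0,T]$. Put $f(p)=S(p+K\Gamma)-S(p-K\Gamma)$, with $K$ from Proposition \ref{p:stab}. Then
\[
|e_1(t)|\lesssim\Gamma+|\zeta_1(t)|+\frac1N\sum_if(\bar p^i_1(t)).
\]
The function $f$ is nonnegative, has integral $4K\Gamma$, and has total variation at most $4$. Let $F$ and $F_N$ be the true and empirical distribution functions of the i.i.d.\ variables $\bar p^i_1(t)$. Integration by parts and Lemma \ref{l:spread}(ii) give
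\[
\int f\,dF_N\le\int f\,dF+4\|F_N-F\|_\infty\lesssim\kappa\Gamma+\|F_N-F\|_\infty .
\]
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $\P(\|F_N-F\|_\infty>v)\le2e^{-2Nv^2}$. Hence $\E e_1(t)^2\lesssim\kappa^2\delta^2=N^{2\gamma-3}$, uniformly in $t\le T$.

\subsection{The Lower Bound}

We prove part (ii), which for $b=1$ also gives the lower bound on the supremum. Fix $b<M$ and take $T>T_b$.

Run a second copy of SGD, marked by tildes, with the same initial weights and independent indices $\tilde b_k$. Define
\[
\hat D^i=a^i-\tilde a^i,\quad\hat E^i=p^i_b-\tilde p^i_b,\quad\hat X=R_b-\tilde R_b,\quad\hat\CM=\CM_b-\tilde\CM_b,\quad\hat e(t)=h^N_t(x_b)-\tilde h^N_t(x_b),
\]
and $\hat\Gamma=\Gamma+\tilde\Gamma$. Below we discard events whose probability tends to zero. By Proposition \ref{p:stab} we may assume that $\hat D^i$, $\hat E^i$ and $\hat X$ are $O(\hat\Gamma)$. Since $\kappa\delta\to0$, we may also assume that $\hat\Gamma=o(1/\kappa)$.

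\emph{Step 1: the jump has duration $O(1/\kappa)$.} Let $t_N$ be the first time after $t_0$ at which $\min_\CV\bar p_b=2/\kappa$. It is deterministic, and $\liminf t_N\ge T_b$ because $\bar p_b\to P_b$ uniformly. Suppose that $t_N>t$ along a subsequence, for some $t\in(T_b,T)$. Then \eqref{eq:S} gives $\bar h_b(t)\to m_t>y_b$, which contradicts $\bar h_b(t)\to y_b$. So $t_N\to T_b$.

By Proposition \ref{p:stab} and Lemma \ref{l:spread}(i), all neurons of both copies satisfy
\begin{equation}\label{eq:before}
p_b\ge1/\kappa\ \text{ on }[t_0,t_N],\qquad p_b(t_N)\le K/\kappa .
\end{equation}
Let $I=I_N=[t_N,t_N+L/\kappa]$. We claim that, for a large constant $L$,
\begin{equation}\label{eq:half}
h^N_{t^*}(x_b)\le\tfrac12(y_b+m_{T_b})\qquad\text{for some }t^*\in I .
\end{equation}
Otherwise $r_b<-\frac12(m_{T_b}-y_b)$ on $I$. Then $R_b$ is nonincreasing on $I$, and by \eqref{eq:mart} it falls by at least $L/(K\kappa)$. By \eqref{eq:step} and \eqref{eq:alow}, so does every $p^i_b$, with another $K$. For large $L$, all $p^i_b$ are then negative at the end of $I$, by \eqref{eq:before}. So the output at $x_b$ is negative, which is a contradiction.

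\emph{Step 2: one copy lags behind the other with positive probability.} Put $Y=\int_I|\hat e|\,dt$ and $s=T_b-\eps>t_0$, where $\eps>0$ is chosen below. The constants in this step do not depend on $\eps$.

Since $S'\lesssim1$ on $[1/\kappa,\infty)$, \eqref{eq:before} gives $|\hat e|\lesssim\hat\Gamma$ on $[s,t_N]$. For $t\in I$ and large $N$, we deduce from \eqref{eq:mart}, \eqref{eq:p} and integration by parts that
\begin{align*}
\hat X(t)-\hat X(s)&=\hat\CM(t)-\hat\CM(s)+O(\eps\hat\Gamma+Y),\\
\hat E^i(t)-\hat E^i(s)&=a^i(t)\big(\hat X(t)-\hat X(s)\big)+O(\eps\hat\Gamma).
\end{align*}
By Theorem \ref{t:lln}, $\E\int_s^{T_b}(r_b-y_b+m)^2\,dt\to0$. Moreover $I$ shrinks to $T_b$. So Doob's inequality shows that $(\hat\CM(t)-\hat\CM(s))/\delta-G_N\to0$ in probability, uniformly on $I$, where
\[
G_N=\frac\alpha{\sqrt N}\sum_{Ns\le k<NT_b}(y_b-m_{k/N})\big(\one_{b_k=b}-\one_{\tilde b_k=b}\big).
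\]
Consequently there is $K_2$ such that, on $\{G_N\ge0,\ Y\le\delta\}$,
\begin{equation}\label{eq:lag}
\hat E^i(t)\ge a_*\delta G_N-\max_j|\hat E^j(s)|-K_2\eps\hat\Gamma-K_2\delta\qquad\text{for all $i$ and }t\in I .
\end{equation}

The variable $G_N$ is independent of $(\hat E^j(s))_j$. By the central limit theorem it converges in law to a centered Gaussian variable with variance $2\alpha^2\frac{M-1}{M^2}\int_s^{T_b}(y_b-m)^2dt$. Since $m_{T_b}>y_b$, this variance is at least $\eps/K$ for small $\eps$.

Choose $\lambda$, independent of $\eps$, so large that $a_*\lambda/2\ge K_2+1$ and $\P(\max_j|\hat E^j(s)|\le a_*\lambda\delta/4)\ge1/2$. This is possible by Proposition \ref{p:stab} and \eqref{eq:subg}. Let
\[
\mathcal A_N=\Big\{G_N\ge\lambda,\quad\max_j|\hat E^j(s)|\le\frac{a_*\lambda\delta}4,\quad K_2\eps\hat\Gamma\le\frac{a_*\lambda\delta}4\Big\}.
\]
By independence and \eqref{eq:subg},
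\[
\liminf_{N\to\infty}\P(\mathcal A_N)\ge K^{-1}e^{-K\lambda^2/\eps}-Ke^{-\lambda^2/(K\eps^2)} .
\]
Fix $\eps$ so small that the right side is positive. On $\mathcal A_N\cap\{Y\le\delta\}$, inequality \eqref{eq:lag} gives
\begin{equation}\label{eq:order}
p^i_b(t)\ge\tilde p^i_b(t)+\delta\qquad\text{for all $i$ and }t\in I .
\end{equation}

\emph{Step 3: the lag is visible in the output.} We work on $\mathcal A_N\cap\{Y\le\delta\}$, where $\hat\Gamma=O(\delta)$. Let $\Phi(p)=\int_p^{p+\delta}S$ and $\phi(p)=\Phi'(p)=S(p+\delta)-S(p)>0$. By \eqref{eq:order} and \eqref{eq:alow},
\begin{equation}\label{eq:ehat}
\hat e(t)\ge\frac{a_*}N\sum_i\phi(\tilde p^i_b(t))-O(\delta)\qquad\text{on }I .
\end{equation}
By \eqref{eq:S} we have $|\phi'|\le4\kappa^2\phi$, and the steps of $\tilde p_b$ are $O(1/N)=o(\kappa^{-2})$. Hence $|\Delta\Phi(\tilde p_b)|\lesssim\phi(\tilde p_b)/N$. Sum this from $t_N$ to the time $t^*$ of \eqref{eq:half}. Using \eqref{eq:before} and \eqref{eq:order}, we get
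\[
K\int_I\phi(\tilde p^i_b)\,dt+\frac KN\ge\Phi(\tilde p^i_b(t_N))-\Phi(\tilde p^i_b(t^*))\ge\delta\big(S(1/\kappa)-S(p^i_b(t^*))\big).
\]
Here $S(1/\kappa)\to1$. Since $a^i(t^*)\to m_{T_b}$ uniformly in $i$, \eqref{eq:half} gives
\[
\frac1N\sum_iS(p^i_b(t^*))\le\frac{y_b+m_{T_b}}{2m_{T_b}}+o(1),
\]
and this fraction is less than $1$. Average over $i$ and integrate \eqref{eq:ehat} over $I$. Since $|I|\to0$, we find $Y\gtrsim\delta$.

The bound $Y\gtrsim\delta$ is trivial when $Y>\delta$. So it holds on $\mathcal A_N$, outside the discarded events, and $\E Y\gtrsim\delta$. Each copy has the law of the original process, so $\E|\hat e(t)|\le2(\Var h^N_t(x_b))^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\frac1{|I|}\int_I\Var h^N_t(x_b)\,dt\ge\Big(\frac{\E Y}{2|I|}\Big)^2\gtrsim\kappa^2\delta^2=N^{2\gamma-3}.
\]

\subsection{The Range $\gamma\in[1/2,1]$}\label{s:lazy}

This is the rate of \cite{YS}. We include a standard argument that covers the whole range. The lower bound holds at $t=0$, where
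\[
\Var h^N_0(x_1)=N^{1-2\gamma}\E[C_0^2]\,\E[\sigma(W_0x_1)^2].
\]

For the upper bound, note that now $\kappa\le1$ and $\kappa g^N(x)=\frac1N\sum_iC^i\sigma(W^ix)$. With $\theta=(C,W)$, the update is
\[
\Delta\theta^i=\frac\alpha N\big(\kappa y_{b_k}-\kappa g^N(x_{b_k})\big)\nabla_{\theta^i}\big(C^i\sigma(W^ix_{b_k})\big).
\]
As in \eqref{eq:apriori}, $\max_i|C^i|\le K$ on $[0,T]$. For two runs, let $d_k=\frac1N\sum_i\|\theta^i_k-\tilde\theta^i_k\|$. Then $\kappa|g^N_k(x_b)-\tilde g^N_k(x_b)|\lesssim d_k$, and $d_{k+1}\le(1+K/N)d_k$ whenever both runs use the same index. Changing one initial neuron or one index adds $O(1/N)$ to $d_k$. It therefore changes $h^N_t(x_1)$ by $O(1/(\kappa N))$.

A function of independent variables that changes by at most $v_j$ when its $j$-th argument is changed has variance at most $\frac14\sum_jv_j^2$ \cite[Corollary 3.2]{BLM}. There are $O(N)$ variables here, so $\Var h^N_t(x_1)\lesssim1/(\kappa^2N)=N^{1-2\gamma}$. This completes the proof of Theorem \ref{t:var}.\qed

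\section{Proof of Theorem \ref{t:bias}: Persistence of the Bias}\label{A:bias}

By the Karush--Kuhn--Tucker conditions, $\hat w=\frac1M\sum_b\lambda_bx_b$, where $\lambda_b\ge0$ and $\lambda_b=0$ for $b\notin\CS$. Let $2\eps_0$ be the smallest of the positive numbers $m^*_{t_0}$ and $y_b-m^*_T$, $b\in\CS$.

Given $\eps>0$, choose a compact $\CV\subset\CU$ with $\mu_0(\CV)>1-\eps$. Call a neuron \emph{regular} if it starts in $\CV$. We work on the part of $\Omega_N$ where at most $\eps N$ neurons are not regular. Its probability tends to one.

Let $k_0=\lfloor Ns_0/\kappa\rfloor$. Let $k_1$ be the first step $k>Nt_0$ at which $r_b<\eps_0$ for some $b\in\CS$, or $a<\eps_0$ for some regular neuron, or $k=\lfloor NT\rfloor$. For $k_0\le k<k_1$, Lemma \ref{l:layer} and \eqref{eq:apriori} give $a_k\asymp k/N$ for regular neurons and $r_{b,k}\asymp1$ for $b\in\CS$.

\emph{Step 1: direction of the inner weights.} Put $\ell_k=\log(\kappa k/N)$, which is positive for $k\ge k_0$. We show that regular neurons satisfy
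\begin{equation}\label{eq:dir}
W_k=\ell_k\hat w+O\big(\sqrt{\log\kappa}\big),\qquad k_0\le k\le k_1 .
\end{equation}
Define
\[
v_k=W_k-\ell_{k_0}\hat w-\sum_{j=k_0}^{k-1}\frac{\lambda_{b_j}}jx_{b_j}.
\]
Then $\|v_{k_0}\|\lesssim1$. Summation by parts and \eqref{eq:omega} give $v_k=W_k-\ell_k\hat w+o(1)$. Write $b=b_k$ and $u=v_kx_b$, so that $z_{b,k}=u+\ell_k\hat wx_b+o(1)$. By \eqref{eq:scaled},
\[
\Delta v_k=\frac{Q_k-\lambda_b}kx_b,\qquad Q_k=\alpha r_{b,k}\frac{Na_k}ke^{2\ell_k}\sigma'(z_{b,k}),
\]
and therefore
\begin{equation}\label{eq:v}
\Delta\|v_k\|^2=\frac2k(Q_k-\lambda_b)u+\frac{\|x_b\|^2}{k^2}(Q_k-\lambda_b)^2 .
\end{equation}

Suppose inductively that $\|v_j\|\le(\log\kappa)^{2/3}$ for $k_0\le j\le k$, where $k<k_1$. Since $\sigma'(z)\le4e^{-2z}$,
\[
|Q_k|\lesssim e^{-2u}e^{-2\ell_k(\hat wx_b-1)}\le N^{o(1)} .
\]
Since $k_0\asymp N^{2-\gamma}$, the last terms in \eqref{eq:v} sum to $o(1)$. Also $z_{b,k}\ge0$. This holds by Lemma \ref{l:layer} if $k\le Nt_0$, and because $\ell_k=\log\kappa+O(1)$ otherwise. We claim that $(Q_k-\lambda_b)u\le K$, and distinguish three cases.
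\begin{itemize}
\item If $b\in\CS$, then $Q_k\asymp e^{-2u}$. The product is at most $Kue^{-2u}$ for $u\ge0$, and at most $(\lambda_b-K^{-1}e^{2|u|})|u|$ for $u<0$. Both are bounded above.
\item If $b\notin\CS$ and $k\le Nt_0$, then $\lambda_b=0$ and $0\le Q_k\lesssim e^{-2u}$, so $Q_ku\le K$.
\item If $b\notin\CS$ and $k>Nt_0$, then $\lambda_b=0$ and $|Q_ku|\le\kappa^{-2(\hat wx_b-1)+o(1)}\to0$.
\end{itemize}
Summing \eqref{eq:v} gives $\|v_{k+1}\|^2\lesssim1+\log(k/k_0)\lesssim\log\kappa$. For large $N$ this closes the induction and proves \eqref{eq:dir}.

\emph{Step 2: the amplitude.} Let $\hat wx\ne0$. By \eqref{eq:dir}, $\sigma(W(t)x)\to\sgn(\hat wx)$ for regular neurons, uniformly for $t\le k_1/N$ bounded away from zero. In particular $\sigma(z_b)\to1$ for all $b$. Small times are controlled by \eqref{eq:apriori}. With $R=\sum_bR_b$, equation \eqref{eq:scaled} therefore gives
\[
a(t)=R(t)+o(1)\ \text{ for regular neurons},\qquad h^N_t(x)=R(t)\sgn(\hat wx)+O(\eps)+o(1),
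\]
uniformly on $[0,k_1/N]$. The constant in $O(\eps)$ comes from \eqref{eq:apriori} and does not depend on $\CV$. Taking $x=x_b$ and summing \eqref{eq:mart} over $b$, we obtain
\[
R(t)=\alpha\int_0^t(\bar y-R(s))\,ds+O(\eps)+o(1).
\]
By Gr\"onwall's inequality, $R=m^*+O(\eps)+o(1)$ on $[0,k_1/N]$.

For small $\eps$ and large $N$, neither of the first two stopping conditions can then hold at $k_1$. So $k_1=\lfloor NT\rfloor$. Since $\eps$ is arbitrary, this proves the first assertion of Theorem \ref{t:bias}. If $y_b>\bar y$ on $\CS$, it applies for every $T$, and the second assertion follows by bounded convergence.\qed

\begin{thebibliography}{99}

\bibitem{AMSP} A.~Atanasov, A.~Meterez, J.~B.~Simon and C.~Pehlevan. The optimization landscape of SGD across the feature learning strength. \emph{ICLR}, 2025. arXiv:2410.04642.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

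\bibitem{BF} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{J. Mach. Learn. Res.} 26, 2025. arXiv:2401.10791.

\bibitem{BPF} E.~Boursier, L.~Pillaud-Vivien and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022. arXiv:2206.00939.

\bibitem{BGOX} M.~Burger, G.~Gilboa, S.~Osher and J.~Xu. Nonlinear inverse scale space methods. \emph{Commun. Math. Sci.} 4, 2006.

\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019. arXiv:1812.07956.

\bibitem{GSJW} M.~Geiger, S.~Spigler, A.~Jacot and M.~Wyart. Disentangling feature and lazy training in deep neural networks. \emph{J. Stat. Mech.}, 2020. arXiv:1906.08034.

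\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem{Luo} T.~Luo, Z.-Q.~J.~Xu, Z.~Ma and Y.~Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

\bibitem{MMN} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.

\bibitem{PF} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023. arXiv:2304.00488.

\bibitem{PL} M.~Phuong and C.~H.~Lampert. The inductive bias of ReLU networks on orthogonally separable data. \emph{ICLR}, 2021.

\bibitem{RVE} G.~M.~Rotskoff and E.~Vanden-Eijnden. Trainability and accuracy of neural networks: an interacting particle system approach. arXiv:1805.00915.

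\bibitem{SS1} J.~Sirignano and K.~Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. \emph{SIAM J. Appl. Math.} 80, 2020.

\bibitem{SS2} J.~Sirignano and K.~Spiliopoulos. Mean field analysis of neural networks: a central limit theorem. \emph{Stochastic Process. Appl.} 130, 2020.

\bibitem{Soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{J. Mach. Learn. Res.} 19, 2018.

\bibitem{Town} J.~Town, E.~Boursier, B.~Lewis, M.~Englert and R.~Lazi\'c. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097, 2026.

\bibitem{YS} J.~Yu and K.~Spiliopoulos. Normalization effects on shallow neural networks and related asymptotic expansions. \emph{Found. Data Sci.} 3, 2021. arXiv:2011.10487.

\bibitem{YSdeep} J.~Yu and K.~Spiliopoulos. Normalization effects on deep neural networks. arXiv:2209.01018, 2022.

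\bibitem{Zhao} B.~Zhao, I.~Ganev, R.~Walters, R.~Yu and N.~Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. \emph{ICLR}, 2023.

\end{thebibliography}
\end{document}
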